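\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Tr}{\mathrm{Tr}}

\title{Bottleneck Structure in Time:\\ Gradient Descent Recovers Minimal State Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Earlier work \cite{CK23} proved that gradient flow on an overparameterized linear RNN extrapolates beyond the training length, provided that student and teacher are symmetric and that the flow reaches zero loss. We remove both assumptions in the presence of a small weight decay $\lambda$. The teacher may be any single-input single-output linear system of order $k$ and spectral radius at most one, and the labels may be noisy. A dense RNN of large width $n$, randomly initialized and trained on sequences of length $O(k^{2}\log n)$, converges to a network whose weights are $O(\sqrt{\lambda})$ outside a $k$-dimensional subspace. Its impulse response has error $O(\lambda)$ at every time, uniformly in time if the teacher is stable. The proof carries the log-determinant argument behind the bottleneck structure of deep networks \cite{J23} from depth to time, and from near-minimal norms to all stationary points of small loss and subexponential norm. We also show that the same training fails to extrapolate without weight decay, and that spurious local minima appear when the sequences are too short.
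\end{abstract}

\section{Introduction}

A recurrent network is trained on sequences of some length $T$ and then run on longer ones. If a linear RNN of width $n$ fits a teacher of order $k$ and $T\geq n+k$, the Cayley--Hamilton theorem forces the two to agree forever. When $n\gg T$ the data place no constraint on later times, so any extrapolation has to come from the training algorithm.

Cohen-Karlik et al.\ \cite{CK23} proposed that gradient descent extrapolates because it learns a low-dimensional state space. They proved this when student and teacher have symmetric transition matrices and equal input and output weights, assuming that the flow converges to zero loss. In that case both impulse responses are moment sequences of positive measures on the line, and a measure with $k$ atoms is determined by its moments up to order $2k$.

Positivity excludes oscillations, delays and modes of opposite signs. Without it, zero loss no longer implies extrapolation, and one has to find out which of the many fitting networks is reached. To our knowledge it has remained open whether gradient training of a wide dense RNN on short sequences recovers the state space of a general linear system.

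For feedforward networks, Jacot \cite{J23} identified a mechanism that produces low-dimensional representations. If a network of depth $L$ has $\|\theta\|^{2}\leq kL+c_{1}$ and a Jacobian $Jf$ of rank $k$, then the squared distances of its layers to rank $k$ partial isometries sum to at most $c_{1}-2\log|Jf|_{+}$, where $|\cdot|_{+}$ is the product of the non-zero singular values. The reason is that the logarithm of $k$-dimensional volume telescopes, so that all layers share one budget which does not grow with the depth.

This bound says little about an unrolled RNN, whose norm is of order $n$ per layer at initialization. We instead look for layers inside the state space: the $t$-th layer is the direction that an input first reaches after $t$ steps. These layers share a volume budget that is only logarithmic in the norm. At a stationary point, moreover, they must use up this budget at a constant rate. There can then only be few of them, and a network with few layers has to extrapolate.

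\subsection{Contributions}

Let $\Delta$ be the absolute value of the $k\times k$ Hankel determinant of the teacher. Our results hold for training lengths above
\begin{equation}\label{eq:T0}
T_{0}(R)=2k+\log_{2}k+4\log_{2}\kappa(R),\qquad\kappa(R)=\max\left\{1,\frac{R^{k(k+1)/2}}{\Delta}\right\},
\end{equation}
where $R$ bounds the squared parameter norm.

Our main result (Theorem \ref{thm:main}) is a guarantee for training from start to end. Gradient flow with a small weight decay $\lambda$, started from a random orthogonal initialization, converges to a network that is $k$-dimensional up to $O(\sqrt{\lambda})$ and extrapolates with error $O(\lambda)$. The width can be anywhere between polynomial and exponential in $T$. The same holds for gradient descent with small steps, and for finitely many noisy samples.

This follows from a description of the landscape (Theorem \ref{thm:landscape}). At any width, \emph{every} stationary point with squared norm at most $R$ and small loss has these properties once $T>T_{0}(R)$. This includes saddles, and points whose norm is exponentially larger than that of the teacher.

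Finally we show that two of the hypotheses are needed. For $T$ of order $\log(1/\Delta)$ there can be local minima that fit the data and do not extrapolate (Proposition \ref{prop:spurious}). For $\lambda=0$ the flow fits the data but predicts almost zero at the first unseen time (Proposition \ref{prop:nodecay}).

\subsection{Related Works}

The closest work is \cite{CK23}, which extends the case of a memoryless teacher \cite{CK22}. Within its symmetric setting it needs no weight decay and only $T\geq2k$, so our result does not contain it. Slutzky et al.\ \cite{SARC25} study diagonal models on finite datasets and show that a few correctly labeled sequences can destroy extrapolation. Wide linear RNNs in the kernel regime have short memory \cite{E21}, and Proposition \ref{prop:nodecay} is a version of this phenomenon. More recent work treats the solutions found on memory tasks \cite{QP26} and the effect of large learning rates \cite{KP26}. Length generalization has also been proven for idealized learners that return an interpolator of minimal complexity \cite{CML25}.

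Hardt, Ma and Recht \cite{HMR18} prove that stochastic gradient descent learns linear systems under a condition on their characteristic polynomial, which they relax by enlarging the model. Their sequences are longer than the order of the model. Spectral methods \cite{HK66} identify a linear system directly from about $2k$ terms of its impulse response. Our question is whether ordinary training does so, without being told $k$.

Besides the volume argument of \cite{J23}, we use several known ideas. The balancedness equation for the Euclidean norm of a realization goes back to \cite{KN79,H93}. The splitting in Appendix \ref{app:bottleneck} is the Pad\'e--Lanczos step of partial realization theory \cite{GL83}. The first phase of training is a standard lazy training argument \cite{COB19,OS19}. A fast fit followed by a slow phase driven by weight decay is the usual picture of grokking \cite{L24,BPD25}. Our work lies in identifying where the slow phase ends, which is a singular point of the set of fitting networks.

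\section{Setup}

A linear RNN of width $n$ has parameters $\theta=(A,B,C)\in\mathbb{R}^{n\times n}\times\mathbb{R}^{n\times1}\times\mathbb{R}^{1\times n}$, with $\|\theta\|^{2}=\|A\|_{F}^{2}+\|B\|^{2}+\|C\|^{2}$. On scalar inputs $x_{0},\dots,x_{T}$ it computes $h_{t}=Ah_{t-1}+Bx_{t}$ from $h_{-1}=0$, and returns
\[
Ch_{T}=\sum_{t=0}^{T}f_{\theta}(t)x_{T-t},\qquad f_{\theta}(t)=CA^{t}B.
\]
The sequence $f_{\theta}$ is the impulse response. We write $\top$ for transposition and $\|g\|_{T}^{2}=\sum_{t=0}^{T}g(t)^{2}$.

The teacher $f^{*}\neq0$ is the impulse response of some linear RNN, and its order $k$ is the smallest width that represents it. We use the basic facts of realization theory \cite{K63,HK66}. A representation has minimal width if and only if it is reachable (the vectors $A^{t}B$ span the state space) and observable (so do the vectors $(CA^{t})^{\top}$). Minimal representations are unique up to a change of basis, and we write $\rho^{*}$ for their spectral radius. The Hankel matrix $H^{*}=(f^{*}(i+j))_{0\leq i,j<k}$ is invertible, and $\Delta=|\det H^{*}|$.

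\subsection{Training Loss}

Consider a dataset of input sequences whose (time-reversed) second moment matrix $\Sigma\in\mathbb{R}^{(T+1)\times(T+1)}$ is invertible. Let $\hat{f}\in\mathbb{R}^{T+1}$ be the least squares estimate of the impulse response. Up to an additive constant, the mean squared error and its regularized version are
\[
\cL(\theta)=(f_{\theta}-\hat{f})^{\top}\Sigma(f_{\theta}-\hat{f}),\qquad\cL_{\lambda}(\theta)=\cL(\theta)+\lambda\|\theta\|^{2},
\]
where $f_{\theta}$ is restricted to the times $0,\dots,T$. We assume that for some $\gamma\geq1$
\begin{equation}\label{eq:data}
\gamma^{-1}I\preceq\Sigma\preceq\gamma I,\qquad\|\hat{f}-f^{*}\|_{T}\leq\lambda.
\end{equation}

\begin{rem}\label{rem:noise}
The population loss of \cite{CK23} is the case $\Sigma=I$, $\hat{f}=f^{*}$. For $N$ standard Gaussian input sequences with independent centered label noise of finite variance, $\Sigma\to I$ and $\|\hat{f}-f^{*}\|_{T}$ is of order $N^{-1/2}$. One can then take $\lambda$ of order $N^{-1/2}$.
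\end{rem}

\section{Layer Decomposition of the State Space}

The states that can be reached within $t$ steps, and those that stay invisible for $s$ steps, form the subspaces
\[
V_{t}=\mathrm{span}\{B,AB,\dots,A^{t}B\},\qquad N_{s}=\bigcap_{i=0}^{s}\ker CA^{i},
\]
with $V_{-1}=\{0\}$. Let $P_{t}$ be the orthogonal projection onto $V_{t}$. As long as $V_{t}\neq V_{t-1}$, Gram--Schmidt gives a unit vector $u_{t}\in V_{t}\cap V_{t-1}^{\perp}$, which we call the $t$-th \emph{layer}. The matrix $A$ can send a layer back to any earlier one, but forward only to the next one.

A network that fits the teacher without extrapolating must be deep in this sense. Throughout we write $L=T-k+1$.

\begin{prop}\label{prop:deep}
Let $T\geq2k$. If $f_{\theta}(t)=f^{*}(t)$ for $t\leq T$ but $f_{\theta}\neq f^{*}$, then $B,AB,\dots,A^{L}B$ are linearly independent, and so are $C,CA,\dots,CA^{L}$.
\end{prop}

\subsection{Stationary Points}

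Weight decay imposes three constraints that do not depend on the data or on the size of $\lambda$.

\begin{prop}\label{prop:stationary}
Every stationary point of $\cL_{\lambda}$ with $\lambda>0$ has the following properties.
\begin{enumerate}
\item It is balanced: $AA^{\top}+BB^{\top}=A^{\top}A+C^{\top}C$.
\item It is tight at every time $0\leq t<T$, meaning that $z^{\top}Av=0$ for all $v\perp V_{t-1}$ and $z\in N_{T-1-t}$.
\item The vectors $B,C^{\top}$ and the images of $A,A^{\top}$ lie in one subspace of dimension at most $2T+2$.
\end{enumerate}
\end{prop}

Tightness says that no weight is spent on a transition whose effect can only be seen after time $T$. Balancedness says that the squared weights form a conserved flow. Indeed, let $P$ be an orthogonal projection and $P^{\perp}=I-P$. Taking the trace of the balancedness equation against $P^{\perp}$ and subtracting $\|P^{\perp}AP^{\perp}\|_{F}^{2}$ gives
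\begin{equation}\label{eq:flow}
\|P^{\perp}AP\|_{F}^{2}+\|P^{\perp}B\|^{2}=\|PAP^{\perp}\|_{F}^{2}+\|CP^{\perp}\|^{2}.
\end{equation}

\subsection{Volume Budget}

Let $J$ be the $k\times n$ matrix with rows $C,CA,\dots,CA^{k-1}$. It is the Jacobian of the next $k$ outputs with respect to the state. If $\theta$ fits the teacher up to time $T\geq 2k$, then $JP_{t}$ has rank $k$ for $t\geq k-1$, and layer $t\geq k$ multiplies its squared volume by
\[
\mu_{t}=\frac{|JP_{t}|_{+}^{2}}{|JP_{t-1}|_{+}^{2}}\geq1.
\]
These factors telescope. For $\|\theta\|^{2}\leq R$ we obtain the counterpart of the bound of \cite{J23}, with the Hankel determinant in the role of $|Jf|_{+}$:
\[
\sum_{t=k}^{L}\log\mu_{t}\leq k(k+1)\log R-2\log\Delta.
\]

So far this only shows that most layers have $\mu_{t}\approx1$. Balancedness and tightness make the conclusion exact. They imply that the weight $m_{t}=\|Au_{t}\|^{2}+(Cu_{t})^{2}$ leaving layer $t$ satisfies
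\[
m_{t}\leq(\mu_{t}-1)\mu_{t+1}\,m_{t-1},
\]
so that $m_{t}$ decays exponentially once the budget is spent. But $\mu_{t}-1$ is itself at most a multiple of $m_{t}$. When $m_{t-1}$ is small enough, the inequality therefore forces $m_{t}=0$, and there is no further layer. Together with Proposition \ref{prop:deep}, this gives:

\begin{thm}\label{thm:volume}
Let $T>T_{0}(R)$. Suppose that $\theta$ is balanced, tight at the times $k-1,\dots,L-1$, and that $\|\theta\|^{2}\leq R$. If $f_{\theta}(t)=f^{*}(t)$ for $t\leq T$, then $f_{\theta}(t)=f^{*}(t)$ for all $t$.
\end{thm}

\section{Bottleneck Structure at Stationary Points}

Theorem \ref{thm:volume} does not apply directly to a trained network, since stationary points of $\cL_{\lambda}$ do not fit the teacher exactly. Their limits as $\lambda\to0$ do, but the constraints $f_{\theta}(t)=f^{*}(t)$ are degenerate at those limits, so the Lagrange multipliers could a priori diverge. A limit could then contain a large block that is disconnected from the input and the output. For $\lambda>0$ such a block would be weakly connected, and could dominate at long times. The following theorem rules this out and gives rates.

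\begin{thm}\label{thm:landscape}
Fix $R>0$, $T>T_{0}(R)$, $\gamma\geq1$ and $\rho>\rho^{*}$. There are $\delta\in(0,1]$ and $K>0$, depending only on these and on $f^{*}$, such that the following holds for every width $n$, every $\lambda\in(0,\delta]$ and all data satisfying \eqref{eq:data}. At every stationary point $\theta$ of $\cL_{\lambda}$ with $\|\theta\|^{2}\leq R$ and $\cL(\theta)\leq\delta$, the projection $P=P_{k-1}$ has rank $k$, and
\begin{align}
\|A-PAP\|_{F}^{2}+\|C-CP\|^{2}&\leq K\lambda,\label{eq:lowdim}\\
|f_{\theta}(t)-f^{*}(t)|&\leq K\lambda\rho^{t}\qquad\text{for all }t\geq0.\label{eq:extrap}
\end{align}
\end{thm}

Since $PB=B$, the network is within $O(\sqrt{\lambda})$ of a network of width $k$. In particular all singular values of $A$ after the $k$-th are $O(\sqrt{\lambda})$. For a stable teacher we can take $\rho<1$, and the error is then $O(\lambda)$ even after summing over all times.

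\subsection{Spurious Minima on Short Sequences}

In the symmetric setting of \cite{CK23} the required length depends only on $k$. For dense networks this is no longer true, already for the integrator $f^{*}\equiv\Delta$, which has order one.

\begin{prop}\label{prop:spurious}
Let $T\geq1$, $n\geq T+1$, $f^{*}\equiv\Delta=4^{-T-2}$, $\Sigma=I$ and $\hat{f}=f^{*}$. For all small enough $\lambda>0$, the loss $\cL_{\lambda}$ has a local minimum $\theta$ with
\[
\cL(\theta)\leq\lambda\frac{T+1}{4},\qquad\frac{T}{50}\leq\|\theta\|^{2}\leq\frac{T+1}{4},\qquad|f_{\theta}(T+1)-f^{*}(T+1)|\geq\left(\frac{3}{4}\right)^{T}\Delta.
\]
\end{prop}

The training loss vanishes with $\lambda$ while the extrapolation error does not. Here $T=\frac{1}{2}\log_{2}(1/\Delta)-2$, so the dependence of $T_{0}$ on $\Delta$ is optimal up to a constant factor. For large $T$ these minima have a much larger squared norm than the teacher, which needs only $1+2\Delta$. A comparison of norms would not detect them.

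\section{Gradient Descent from Random Initialization}

We initialize $A_{0}$ as a Haar random orthogonal matrix, $B_{0}\sim\mathcal{N}(0,I_{n})$ independently, and $C_{0}=0$. All three are trained. Let $\Lambda=\gamma(1+\|f^{*}\|_{T})$.

\begin{thm}\label{thm:main}
Suppose that
\begin{equation}\label{eq:window}
n\geq15000\,(T+1)^{3}\Lambda^{2}\qquad\text{and}\qquad T>T_{0}(5n).
\end{equation}
Fix $\rho>\rho^{*}$ and let $\delta,K$ be given by Theorem \ref{thm:landscape} for $R=5n$. With probability at least $1-12(T+1)^{2}/n$ over the initialization, the following holds for all $0<\lambda\leq\delta/(5n)$ and all data satisfying \eqref{eq:data}. Gradient flow on $\cL_{\lambda}$ converges, and its limit satisfies \eqref{eq:lowdim} and \eqref{eq:extrap}. The same is true of gradient descent with any small enough constant step size.
\end{thm}

If $\rho^{*}\leq1$, then $\|f^{*}\|_{T}$ grows at most polynomially in $T$. For fixed $f^{*}$ and $\gamma$, condition \eqref{eq:window} then allows all widths between a polynomial in $T$ and a constant multiple of $2^{T/(2k(k+1))}$. Equivalently, every large width $n$ can be trained on sequences of length $O(k^{2}\log n)$. In the setting of Remark \ref{rem:noise}, a stable teacher is recovered at all times with error $O(N^{-1/2})$.

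\begin{example}
The oscillator $f^{*}(t)=\cos(\alpha t)$ with $0<\alpha<\pi$ has $k=2$ and $\Delta=\sin^{2}\alpha$. The second condition in \eqref{eq:window} reads $T>5+12\log_{2}(5n)+8\log_{2}(1/\sin\alpha)$. The delay by $k-1$ steps has order $k$ and $\Delta=1$. Neither the oscillator nor a non-zero delay can be represented with a real symmetric transition matrix.
\end{example}

\subsection{The Role of Weight Decay}

The proof of Theorem \ref{thm:main} has two phases. In the first, the network fits the data while barely moving. In the second, the regularized loss keeps both the norm and the error bounded until a stationary point is reached. Extrapolation is due to the second phase:

\begin{prop}\label{prop:nodecay}
Let $\lambda=0$, and assume \eqref{eq:data} and the first condition in \eqref{eq:window}. With probability at least $1-12(T+1)^{2}/n-3(T+1)/\sqrt{n}$, gradient flow converges to a point $\theta$ with $\cL(\theta)=0$ and
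\[
|f_{\theta}(T+1)|\leq c\left(\Lambda n^{-1/4}+(T+1)^{3/2}\Lambda^{2}n^{-1/2}\right),
\]
where $c$ is an absolute constant.
\end{prop}

For wide networks the prediction at time $T+1$ is thus close to zero when $\lambda=0$, and close to $f^{*}(T+1)$ for every small $\lambda>0$.

\section{Conclusion}

We have shown that gradient descent with a small weight decay finds the minimal state space of a linear teacher, from sequences whose length is logarithmic in the width and without any symmetry assumption. The volume argument that explains bottlenecks in deep networks also limits the number of directions that a stationary recurrent network can use.

Several questions remain. The threshold $T_{0}$ is explicit, but $\delta$ and $K$ come from a compactness argument, and we give no bound on the training time or the step size. We do not know whether the term $k^{2}\log R$ in $T_{0}$ is necessary. Our proof is for scalar inputs and outputs. Finally, Proposition \ref{prop:nodecay} concerns an initialization of standard size, and does not settle whether a near-zero initialization can replace weight decay for general teachers.

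\newpage
\appendix

\section{Properties of the Layers}

We write $(A^{*},B^{*},C^{*})$ for a minimal representation of the teacher, and $\cR=(B,AB,\dots,A^{k-1}B)$, so that $J\cR=(f_{\theta}(i+j))_{0\leq i,j<k}$.

\subsection{Depth and Stationarity}

\begin{proof}[Proof of Proposition \ref{prop:deep}]
Let $\chi$ be the characteristic polynomial of $A^{*}$, and let $\tilde{f}(t)=CA^{t}\chi(A)B$. This is a linear combination of $f_{\theta}(t),\dots,f_{\theta}(t+k)$, and the same combination of values of $f^{*}$ is zero. Hence $\tilde{f}(t)=0$ for $t\leq T-k=L-1$.

Suppose that $g(A)B=0$ or $Cg(A)=0$ for a monic polynomial $g$ of degree at most $L$. Then $\tilde{f}$ satisfies a linear recurrence of order at most $L$ and starts with $L$ zeros, so $\tilde{f}=0$. Thus $f_{\theta}$ satisfies the same recurrence of order $k$ as $f^{*}$, with the same initial values, and $f_{\theta}=f^{*}$.
\end{proof}

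\begin{proof}[Proof of Proposition \ref{prop:stationary}]
Let $\omega=\Sigma(\hat{f}-f_{\theta})\in\mathbb{R}^{T+1}$, and let $Df_{\theta}[\xi]$ be the derivative of $(f_{\theta}(t))_{t\leq T}$ in the direction $\xi$. Stationarity means that
\begin{equation}\label{eq:stat}
\lambda\langle\theta,\xi\rangle=\langle\omega,Df_{\theta}[\xi]\rangle\qquad\text{for all }\xi,
\end{equation}
or explicitly
\[
\lambda A=\sum_{i+j<T}\omega_{i+j+1}(CA^{i})^{\top}(A^{j}B)^{\top},\qquad\lambda B=\sum_{t\leq T}\omega_{t}(CA^{t})^{\top},\qquad\lambda C=\sum_{t\leq T}\omega_{t}(A^{t}B)^{\top}.
\]

(1) The impulse response is invariant under changes of basis, so $Df_{\theta}[\xi]=0$ for $\xi=(EA-AE,EB,-CE)$ and any matrix $E$. By \eqref{eq:stat}, $\Tr[E(AA^{\top}-A^{\top}A+BB^{\top}-C^{\top}C)]=0$ for all $E$.

(2) We have $\lambda z^{\top}Av=\sum_{i+j<T}\omega_{i+j+1}(CA^{i}z)(v^{\top}A^{j}B)$. If $j<t$, then $v^{\top}A^{j}B=0$. If $j\geq t$, then $i\leq T-1-t$ and $CA^{i}z=0$.

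(3) Take the span of the vectors $A^{t}B$ and $(CA^{t})^{\top}$ for $t\leq T$.
\end{proof}

\subsection{Volume Budget}

\begin{proof}[Proof of Theorem \ref{thm:volume}]
Write $\kappa=\kappa(R)$ and suppose that $f_{\theta}\neq f^{*}$. Since $T>2k$, Proposition \ref{prop:deep} shows that the layers $u_{0},\dots,u_{L}$ exist, and that $s_{t}=u_{t}^{\top}Au_{t-1}\neq0$ for $1\leq t\leq L$. Let $G_{t}=JP_{t}J^{\top}$ and $d_{t}=Ju_{t}$, so that $G_{t}=G_{t-1}+d_{t}d_{t}^{\top}$.

\emph{(1) The volumes telescope.} We have $\|CA^{i}\|^{2}\leq R^{i+1}$ and $\|A^{i}B\|^{2}\leq R^{i+1}$. The columns of $\cR$ span $V_{k-1}$ and $J\cR=H^{*}$, so Hadamard's inequality gives
\[
\Delta^{2}=\det(G_{k-1})\det(\cR^{\top}\cR)\leq\det(G_{k-1})R^{k(k+1)/2}.
\]
Let $D=\mathrm{diag}(R^{-(i+1)/2})_{0\leq i<k}$. The diagonal entries of $DG_{t}D$ are at most $1$, and hence
\begin{equation}\label{eq:dets}
\kappa^{-2}\leq\det(DG_{t}D)\leq1\qquad(k-1\leq t\leq L).
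\end{equation}
For $k\leq t\leq L$, the factors $\mu_{t}=\det G_{t}/\det G_{t-1}=1+d_{t}^{\top}G_{t-1}^{-1}d_{t}$ therefore satisfy
\begin{equation}\label{eq:budget}
G_{t}\preceq\mu_{t}G_{t-1},\qquad\prod_{t=k}^{L}\mu_{t}\leq\kappa^{2}.
\end{equation}

\emph{(2) A layer of small weight adds little volume.} By Hadamard's inequality, the principal minors of $DG_{t-1}D$ are at most $1$. With \eqref{eq:dets} this gives $\Tr[(DG_{t-1}D)^{-1}]\leq k\kappa^{2}$. The entries of $d_{t}$ are $Cu_{t}$ and $CA^{i-1}(Au_{t})$ for $1\leq i<k$, so each entry of $Dd_{t}$ has square at most $m_{t}/R$. Thus
\begin{equation}\label{eq:small}
\mu_{t}-1\leq k^{2}\kappa^{2}\,m_{t}/R\qquad(k\leq t\leq L).
\end{equation}

\emph{(3) Tightness.} Let $k-1\leq t\leq L-1$ and $z\in V_{t+1}\cap\ker J$. Write $z=g(A)B$ with $\deg g\leq t+1$. Since $\theta$ fits the teacher,
\[
CA^{i}z=C^{*}(A^{*})^{i}g(A^{*})B^{*}\qquad\text{for }i\leq T-1-t.
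\]
This range contains $0,\dots,k-1$, where the left side vanishes. The teacher is observable, so $g(A^{*})B^{*}=0$, and hence $z\in N_{T-1-t}$. By tightness, $Au_{t}$ is orthogonal to all such $z$. As $Au_{t}\in V_{t+1}$, there is $y_{t}\in\mathbb{R}^{k}$ with $Au_{t}=P_{t+1}J^{\top}y_{t}$. Consequently
\begin{equation}\label{eq:column}
\|P_{j}Au_{t}\|^{2}=y_{t}^{\top}G_{j}y_{t}\qquad(j\leq t+1).
\end{equation}

\emph{(4) Balancedness.} Let $k\leq t\leq L-1$. By \eqref{eq:column} and \eqref{eq:budget},
\[
s_{t}^{2}=y_{t-1}^{\top}(G_{t}-G_{t-1})y_{t-1}\leq(1-\mu_{t}^{-1})\,m_{t-1}.
\]
On the other hand $P_{t-1}^{\perp}AP_{t-1}=s_{t}u_{t}u_{t-1}^{\top}$ and $P_{t-1}^{\perp}B=0$, so \eqref{eq:flow} gives
\[
s_{t}^{2}\geq\|P_{t-1}Au_{t}\|^{2}+(Cu_{t})^{2}=y_{t}^{\top}G_{t-1}y_{t}+(Cu_{t})^{2}\geq\frac{m_{t}}{\mu_{t}\mu_{t+1}}.
\]
Combining the two bounds, $m_{t}\leq(\mu_{t}-1)\mu_{t+1}m_{t-1}$.

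\emph{(5) Conclusion.} We iterate this for $t=k,\dots,L-1$, starting from $m_{k-1}\leq R$. We bound the factor $\mu_{L-1}-1$ by \eqref{eq:small}, and each of the other $L-1-k=T-2k$ factors $\mu_{t}-1$ by $\mu_{t}^{2}/4$. By \eqref{eq:budget},
\[
m_{L-1}\leq R\cdot\frac{k^{2}\kappa^{2}m_{L-1}}{R}\cdot\frac{\kappa^{4}}{4^{T-2k}}\cdot\kappa^{2}.
\]
Since $m_{L-1}\geq s_{L}^{2}>0$, we get $4^{T-2k}\leq k^{2}\kappa^{8}$. This says that $T\leq T_{0}(R)$, a contradiction.
\end{proof}

\section{Bottleneck Structure}\label{app:bottleneck}

We first record that a balanced representation splits orthogonally. This is a standard feature of the setting of \cite{KN79}.

\begin{lem}\label{lem:split}
If $\theta$ is balanced and $f_{\theta}=f^{*}$, then $V=\bigcup_{t}V_{t}$ has dimension $k$, both $V$ and $V^{\perp}$ are invariant under $A$, and $C$ vanishes on $V^{\perp}$.
\end{lem}

\begin{proof}
For $P$ the projection onto $V$, the left side of \eqref{eq:flow} is zero. So $V^{\perp}$ is invariant and $C$ vanishes on it. For $P^{\perp}$ the projection onto $N=\bigcap_{s}N_{s}$, the right side is zero. So $N^{\perp}$ is invariant and contains $B$, which gives $V\subset N^{\perp}$. The restriction of $\theta$ to $V$ is therefore reachable and observable, and has width $k$.
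\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:landscape}]
If the theorem fails, it fails with $\delta=1/j$ and $K=j$ for every $j$. This gives a sequence of widths, datasets, values of $\lambda$ and stationary points $\theta$. It suffices to find a subsequence along which \eqref{eq:lowdim} and \eqref{eq:extrap} hold with a fixed constant. We omit the index $j$, and all limits and symbols $O(\cdot)$, $o(\cdot)$ refer to $j\to\infty$.

Let $r=(f^{*}(t)-f_{\theta}(t))_{t\leq T}$ and $\varepsilon=\|r\|$. By \eqref{eq:data} we have $\varepsilon\to0$ and $\omega=\Sigma r+O(\lambda)$. In particular $H=J\cR\to H^{*}$, so we may assume that $H$ is invertible and $\dim V_{k-1}=k$.

By Proposition \ref{prop:stationary}(3), after a rotation and after removing or adding zero coordinates, we may assume that $n=2T+2$. We rotate further so that $u_{0},\dots,u_{k-1}$ are the first $k$ basis vectors $e_{1},\dots,e_{k}$. These operations preserve stationarity. Passing to a subsequence, $\theta\to\theta_{\infty}$.

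\medskip
\emph{(1) The limit extrapolates.} The limit is balanced, has squared norm at most $R$, and fits the teacher up to time $T$. Suppose that $f_{\theta_{\infty}}\neq f^{*}$. By Proposition \ref{prop:deep}, the projections onto $V_{t}$ and $N_{s}$ are then continuous functions of the parameters at $\theta_{\infty}$, for all $t,s\leq L$. Tightness at the times $k-1,\dots,L-1$ involves only these subspaces, so it passes to the limit. This contradicts Theorem \ref{thm:volume}.

Thus $f_{\theta_{\infty}}=f^{*}$. By Lemma \ref{lem:split}, in blocks of sizes $k$ and $n-k$,
\[
A=\begin{pmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{pmatrix}\to\begin{pmatrix}A_{*}&0\\0&X_{*}\end{pmatrix},\qquad B=\begin{pmatrix}B_{1}\\0\end{pmatrix}\to\begin{pmatrix}B_{*}\\0\end{pmatrix},\qquad C=(C_{1},C_{2})\to(C_{*},0),
\]
where $(A_{*},B_{*},C_{*})$ is a balanced minimal representation of $f^{*}$. We next construct directions in which to test \eqref{eq:stat}, in order to show that $X_{*}=0$.

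\medskip
\emph{(2) Splitting off a network of width $k$.} Let $\iota=\cR H^{-1}$, so that $J\iota=I$. Then $\Pi=\iota J$ is the oblique projection onto $V_{k-1}$ along $\ker J$. It satisfies $\Pi A^{i}B=A^{i}B$ and $CA^{i}\Pi=CA^{i}$ for $i<k$. Decompose $A=A_{\Pi}+X+Y+Z$ with
\[
A_{\Pi}=\Pi A\Pi,\quad X=(I-\Pi)A(I-\Pi),\quad Y=\Pi A(I-\Pi),\quad Z=(I-\Pi)A\Pi.
\]
By (1), $\Pi$ tends to the orthogonal projection onto the first $k$ coordinates. Hence $Y,Z\to0$ and $X\to\mathrm{diag}(0,X_{*})$.

The network $\theta_{\Pi}=(A_{\Pi}+X,B,C)$ has impulse response $f_{\Pi}(t)=e_{1}^{\top}M^{t}b$, where
\[
M=JA\iota=\big(f_{\theta}(i+i'+1)\big)_{i,i'<k}\,H^{-1},\qquad b=JB=\big(f_{\theta}(i)\big)_{i<k}.
\]
Let $M^{*},b^{*}$ be given by the same formulas for $f^{*}$. For the minimal teacher $\Pi=I$, so $f^{*}(t)=e_{1}^{\top}(M^{*})^{t}b^{*}$. Since $T\geq2k$, we have $M-M^{*}=O(\varepsilon)$ and $b-b^{*}=O(\varepsilon)$. The direction
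\[
\zeta=\big(\iota(M^{*}-M)J,\ \iota(b^{*}-b),\ 0\big)
\]
is therefore $O(\varepsilon)$, and $\theta_{\Pi}+\zeta$ has impulse response $f^{*}$. As $\theta-\theta_{\Pi}\to0$, on the times $0,\dots,T$ we have
\begin{equation}\label{eq:zeta}
Df_{\theta}[\zeta]=f^{*}-f_{\Pi}+o(\varepsilon).
\end{equation}

\medskip
\emph{(3) Rescaling the other blocks.} Only the last row of $JA(I-\Pi)$ and the last column of $(I-\Pi)A\cR$ can be non-zero. Thus $Y=x\tilde{c}$ and $Z=\tilde{b}y^{\top}$, where
\[
x=\iota e_{k},\qquad\tilde{c}=CA^{k}(I-\Pi),\qquad\tilde{b}=(I-\Pi)A^{k}B,\qquad y^{\top}=e_{k}^{\top}H^{-1}J.
\]
For $i<k$ we have $CA_{\Pi}^{i}=CA^{i}$ and $A_{\Pi}^{i}B=A^{i}B$. Since $Jx=e_{k}$ and $y^{\top}\cR=e_{k}^{\top}$, both $CA_{\Pi}^{i}x$ and $y^{\top}A_{\Pi}^{i}B$ vanish for $i<k-1$ and equal $1$ for $i=k-1$.

Let $F(w)=\sum_{t}f_{\theta}(t)w^{t}$, and define $F_{\Pi}$ and $F^{*}$ in the same way. Put
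\[
\sigma(w)=\tilde{c}(I-wX)^{-1}\tilde{b},\qquad Q(w)=(I-wA_{\Pi})^{-1},\qquad d(w)=y^{\top}Q(w)x.
\]
By the above, $(CQx)(y^{\top}QB)=w^{2k-2}a(w)$ for a power series $a$ with $a(0)=1$. The Schur complement formula gives $F=C(I-wA_{\Pi}-w^{2}\sigma xy^{\top})^{-1}B$, and by the Sherman--Morrison formula
\begin{equation}\label{eq:schur}
F-F_{\Pi}=w^{2k}a\psi,\qquad\psi=\frac{\sigma}{1-w^{2}d\sigma}.
\end{equation}
The coefficients of $a$, $1/a$ and $d$ up to degree $T$ are bounded, and those of $F-F_{\Pi}$ are $O(\varepsilon)$. So the coefficients of $\psi$ up to degree $T-2k$ are $O(\varepsilon)$, and so are those of $\sigma=\psi/(1+w^{2}d\psi)$.

If we replace $Y$ by $(1+\tau)Y$ and keep the other blocks, \eqref{eq:schur} holds with $(1+\tau)\sigma$ in place of $\sigma$. If we replace $X$ by $(1+\tau)X$, it holds with $\sigma((1+\tau)w)$. We differentiate at $\tau=0$, writing $X,Y$ also for the directions $(X,0,0),(Y,0,0)$:
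\[
DF[Y]=\frac{w^{2k}a\,\sigma}{(1-w^{2}d\sigma)^{2}},\qquad DF[X]=\frac{w^{2k}a\,w\sigma'}{(1-w^{2}d\sigma)^{2}}.
\]
Up to degree $T$, these series involve only the coefficients of $\sigma$ up to degree $T-2k$. Hence, on the times $0,\dots,T$,
\begin{equation}\label{eq:XY}
Df_{\theta}[Y]=f_{\theta}-f_{\Pi}+O(\varepsilon^{2}),\qquad Df_{\theta}[X]=O(\varepsilon).
\end{equation}

\medskip
\emph{(4) The disconnected block vanishes.} By \eqref{eq:zeta} and \eqref{eq:XY}, $Df_{\theta}[\zeta-Y]=r+o(\varepsilon)$. We apply \eqref{eq:stat} with $\xi=\zeta-Y$ and with $\xi=X$. Using $\omega=\Sigma r+O(\lambda)$, we find for large $j$ that
\begin{equation}\label{eq:tests}
\frac{\varepsilon^{2}}{2\gamma}+\lambda\langle A,Y\rangle\leq O(\lambda\varepsilon),\qquad\langle A,X\rangle=O\left(\frac{\varepsilon^{2}}{\lambda}+\varepsilon\right).
\end{equation}
Since $Y\to0$ and $\varepsilon\to0$, the first relation gives $\varepsilon^{2}=o(\lambda)$. The second then gives $\|X_{*}\|_{F}^{2}=\lim\langle A,X\rangle=0$. Thus $A_{22}\to0$.

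\medskip
\emph{(5) A lower bound on $\langle A,Y\rangle$.} Let $s=\|A_{21}\|_{F}\to0$. Only the last column of $A_{21}$ can be non-zero, and \eqref{eq:flow} reads
\begin{equation}\label{eq:s}
s^{2}=\|A_{12}\|_{F}^{2}+\|C_{2}\|^{2}.
\end{equation}
Write $J=(J_{1},J_{2})$. Then $\Pi=\left(\begin{smallmatrix}I&\Phi\\0&0\end{smallmatrix}\right)$ with $\Phi=J_{1}^{-1}J_{2}$, and $C_{2}=C_{1}\Phi$. Every term in the expansion of $J_{2}$ contains a factor $A_{12}$ or $C_{2}$, so $\Phi=O(s)$. The only non-zero block of $Y$ is
\begin{equation}\label{eq:Y12}
Y_{12}=A_{12}-A_{11}\Phi+\Phi A_{22}-\Phi A_{21}\Phi=A_{12}-A_{*}\Phi+o(s),
\end{equation}
and
\begin{equation}\label{eq:ZX}
Z=\begin{pmatrix}-\Phi\\I\end{pmatrix}A_{21}\,(I,\Phi),\qquad X=\begin{pmatrix}-\Phi\\I\end{pmatrix}(A_{22}-A_{21}\Phi)\,(0,I).
\end{equation}
The upper left block of $YZ=\sigma(0)xy^{\top}$ is $Y_{12}A_{21}$, so $Y_{12}A_{21}=O(\varepsilon)$.

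The upper right block of the balancedness equation gives
\begin{equation}\label{eq:off}
A_{*}A_{21}^{\top}=A_{*}^{\top}A_{12}+C_{*}^{\top}C_{2}+o(s).
\end{equation}
Its inner product with $\Phi$ is $\langle\Phi,A_{*}A_{21}^{\top}\rangle=\langle A_{*}\Phi,A_{12}\rangle+\|C_{2}\|^{2}+o(s^{2})$. Together with \eqref{eq:s} and \eqref{eq:Y12}, this yields
\[
\langle A,Y\rangle=\langle A_{12},Y_{12}\rangle=s^{2}-\langle\Phi,A_{*}A_{21}^{\top}\rangle+o(s^{2}).
\]
Let $S=A_{*}^{\top}A_{*}+C_{*}^{\top}C_{*}=A_{*}A_{*}^{\top}+B_{*}B_{*}^{\top}$, which is invertible by observability. Substituting \eqref{eq:Y12} and $C_{2}=C_{1}\Phi$ into \eqref{eq:off} gives $S\Phi=A_{*}A_{21}^{\top}-A_{*}^{\top}Y_{12}+o(s)$. Since $Y_{12}A_{21}=O(\varepsilon)$ and $A_{21}^{\top}A_{21}=s^{2}e_{k}e_{k}^{\top}$,
\[
\langle\Phi,A_{*}A_{21}^{\top}\rangle=\vartheta s^{2}+O(\varepsilon)+o(s^{2}),\qquad\vartheta=e_{k}^{\top}A_{*}^{\top}S^{-1}A_{*}e_{k}.
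\]

We claim that $\vartheta<1$. Let $W=(B_{*},A_{*})\in\mathbb{R}^{k\times(k+1)}$, so that $S=WW^{\top}$. Then $\vartheta$ is the last diagonal entry of the orthogonal projection onto $(\ker W)^{\perp}$. By our choice of basis, the first $k$ columns of $W$ span the same space as $B_{*},\dots,A_{*}^{k-1}B_{*}$, so they are independent. A non-zero vector of $\ker W$ therefore has a non-zero last entry, which proves the claim. For large $j$ we conclude that
\[
\langle A,Y\rangle\geq\tfrac{1}{2}(1-\vartheta)s^{2}-O(\varepsilon).
\]

\medskip
\emph{(6) The rates.} The first relation in \eqref{eq:tests} becomes
\[
\frac{\varepsilon^{2}}{2\gamma}+\frac{1-\vartheta}{2}\lambda s^{2}\leq O(\lambda\varepsilon),
\]
so $\varepsilon=O(\lambda)$ and $s^{2}=O(\lambda)$. By \eqref{eq:ZX}, $\langle A,X\rangle=\|A_{22}\|_{F}^{2}+O(s^{2})$, and the second relation in \eqref{eq:tests} gives $\|A_{22}\|_{F}^{2}=O(\lambda)$. The left side of \eqref{eq:lowdim} equals $2s^{2}+\|A_{22}\|_{F}^{2}$, and is therefore $O(\lambda)$.

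Finally, $A$ and $A_{\Pi}+X$ both converge to $\mathrm{diag}(A_{*},0)$, and $M\to M^{*}$. These limits have spectral radius $\rho^{*}<\rho$. Hence for large $j$ the matrices
\[
\Gamma=(I-wA)^{-1},\qquad\Gamma_{0}=(I-w(A_{\Pi}+X))^{-1},\qquad(I-wM)^{-1}
\]
are analytic and uniformly bounded on the disc $|w|\leq1/\rho$. On this disc $F_{\Pi}-F^{*}=O(\varepsilon)$, and by the resolvent identity
\[
F-F_{\Pi}=wC\Gamma_{0}(Y+Z)\Gamma_{0}B+w^{2}C\Gamma_{0}(Y+Z)\Gamma(Y+Z)\Gamma_{0}B.
\]
The first term is zero, because $\Gamma_{0}$ commutes with $\Pi$ and $\Pi(Y+Z)\Pi=0$. The second is $O(s^{2})$ by \eqref{eq:Y12} and \eqref{eq:ZX}. So $F-F^{*}=O(\lambda)$ on the disc, and Cauchy's estimate gives \eqref{eq:extrap}.
\end{proof}

\section{Training Dynamics}

We use two published results.
\begin{itemize}
\item If $A_{0}$ is Haar distributed on $O(n)$ and $n\geq4j\geq4$, then $\mathbb{E}(\Tr A_{0}^{j})^{2}$ equals $j$ for odd $j$ and $j+1$ for even $j$ \cite{DE01}.
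\item For a real analytic function, every bounded gradient flow trajectory converges to a stationary point (\L ojasiewicz). So does every bounded gradient descent sequence of constant step size $\eta$ along which each step lowers the function by at least $\eta/2$ times the squared norm of the gradient \cite{AMA05}.
\end{itemize}
Write $\cK(\theta)=(B,AB,\dots,A^{T}B)$ and $\cK_{0}=\cK(\theta_{0})$.

\begin{lem}\label{lem:lazy}
Assume the first condition in \eqref{eq:window}. With probability at least $1-12(T+1)^{2}/n$, the following holds for all $\lambda\in[0,1]$ and all data satisfying \eqref{eq:data}. Until the first time at which $\cL\leq\lambda n$, the gradient flow of $\cL_{\lambda}$ has length at most $\ell=6\Lambda/\sqrt{n}$ and satisfies
\[
\|\theta\|^{2}\leq3n,\qquad s_{\min}(\cK(\theta))\geq\sqrt{n}/2,\qquad\dot{\cL}\leq-\frac{n}{2\gamma}\cL.
\]
\end{lem}

\begin{proof}
For $1\leq j\leq T+1$, Gaussian integration gives
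\begin{equation}\label{eq:moment}
\mathbb{E}(B_{0}^{\top}A_{0}^{j}B_{0})^{2}\leq\mathbb{E}(\Tr A_{0}^{j})^{2}+2n\leq3n,
\end{equation}
and $\mathbb{E}(\|B_{0}\|^{2}-n)^{2}=2n$. Thus $\mathbb{E}\|\cK_{0}^{\top}\cK_{0}/n-I\|_{F}^{2}\leq3(T+1)^{2}/n$. By Markov's inequality, this norm is at most $1/2$ with the stated probability. On that event $s_{\min}(\cK_{0})\geq\sqrt{n/2}$ and $\|B_{0}\|^{2}\leq3n/2$.

Consider the ball of radius $\ell_{0}=\frac{1}{20}(T+1)^{-3/2}$ around $\theta_{0}$. In it $\|\theta\|^{2}\leq3n$. For $t\leq T+1$ we have $\|A^{t}-A_{0}^{t}\|_{op}\leq(1+\|\theta-\theta_{0}\|)^{t}-1\leq2t\|\theta-\theta_{0}\|$, and so
\begin{equation}\label{eq:perturb}
\|A^{t}B-A_{0}^{t}B_{0}\|\leq3(t+1)\sqrt{n}\,\|\theta-\theta_{0}\|.
\end{equation}
Hence $\|\cK-\cK_{0}\|_{F}\leq0.15\sqrt{n}$ and $s_{\min}(\cK)\geq\sqrt{n}/2$. The gradient with respect to $C$ alone then gives
\[
\|\nabla\cL\|^{2}\geq4\|\cK\Sigma(f_{\theta}-\hat{f})\|^{2}\geq n\cL/\gamma.
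\]

While the flow is in the ball and $\cL>\lambda n$, we have $\|2\lambda\theta\|\leq2\lambda\sqrt{3n}\leq\frac{1}{2}\|\nabla\cL\|$, because $n\geq48\gamma$. Therefore
\[
-\dot{\cL}\geq\tfrac{1}{2}\|\nabla\cL\|^{2},\qquad\|\dot{\theta}\|\leq\tfrac{3}{2}\|\nabla\cL\|\leq-3\dot{\cL}\sqrt{\frac{\gamma}{n\cL}}.
\]
Since $\cL(\theta_{0})\leq\gamma\|\hat{f}\|^{2}\leq\Lambda^{2}/\gamma$, the length traveled is at most $6\sqrt{\gamma\cL(\theta_{0})/n}\leq\ell$. By \eqref{eq:window} we have $\ell<\ell_{0}$, so the flow does not leave the ball during this time.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:lazy}, at some finite time the flow has $\cL\leq\lambda n$ and $\|\theta\|^{2}\leq3n$, hence $\cL_{\lambda}\leq4\lambda n$. From then on it stays in the compact set $\{\cL_{\lambda}\leq5\lambda n\}$, and so it converges to a stationary point in this set. Such a point has $\|\theta\|^{2}\leq5n$ and $\cL\leq5\lambda n\leq\delta$, and Theorem \ref{thm:landscape} applies.

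Gradient descent approximates the flow on bounded time intervals as $\eta\to0$, so for small $\eta$ it enters the same compact set. The gradient is bounded and Lipschitz on a ball containing a neighborhood of this set. For small $\eta$, every further step thus lowers $\cL_{\lambda}$ by at least $\frac{\eta}{2}\|\nabla\cL_{\lambda}\|^{2}$. The iterates stay in the set and converge to a stationary point, and we conclude as before.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:nodecay}]
By Lemma \ref{lem:lazy}, the whole trajectory $\theta(\tau)$ has length at most $\ell$ and converges to a point $\theta=(A,B,C)$ of zero loss. Let $p=A^{T+1}B$ and $p_{0}=A_{0}^{T+1}B_{0}$. By \eqref{eq:moment} and Markov's inequality, $\|\cK_{0}^{\top}p_{0}\|\leq n^{3/4}$ outside an event of probability at most $3(T+1)/\sqrt{n}$.

The velocity $\dot{C}(\tau)^{\top}$ lies in the image of $\cK(\theta(\tau))$. By \eqref{eq:perturb}, the orthogonal projection of $p$ onto this image has norm at most
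\[
\|p-p_{0}\|+\frac{2}{\sqrt{n}}\left(\|\cK_{0}^{\top}p_{0}\|+\|\cK(\theta(\tau))-\cK_{0}\|_{F}\|p_{0}\|\right)\leq2n^{1/4}+14(T+1)^{3/2}\ell\sqrt{n}.
\]
Since $C_{0}=0$, we have $f_{\theta}(T+1)=\int_{0}^{\infty}\dot{C}(\tau)p\,d\tau$. Its absolute value is at most $\ell$ times the bound above.
\end{proof}

\section{Construction of Spurious Minima}

\begin{proof}[Proof of Proposition \ref{prop:spurious}]
Here $k=1$, $J=C$ and $G_{t}=\|CP_{t}\|^{2}$. Let $q_{t}=G_{t-1}/G_{t}$ for $1\leq t\leq T$, with the convention $q_{0}=q_{T+1}=0$. Let $\mathcal{U}$ be the open set of parameters with $CB\neq0$, $\dim V_{T}=T+1$ and all $q_{t}<1/4$.

\emph{(1) A lower bound on the norm.} Suppose that $\theta\in\mathcal{U}$ has zero loss. Then $CA=C$ on $V_{T-1}$. For $0\leq t<T$, Cauchy--Schwarz gives
\[
G_{t}-G_{t-1}=(Cu_{t})^{2}=(CP_{t+1}Au_{t})^{2}\leq G_{t+1}\|Au_{t}\|^{2}.
\]
Moreover $\|B\|^{2}+\|C\|^{2}\geq\Delta^{2}/G_{0}+G_{T}\geq2\Delta\sqrt{G_{T}/G_{0}}$. Hence
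\[
\|\theta\|^{2}\geq\Psi(q):=2\phi(q)+\sum_{t=1}^{T}(1-q_{t-1})q_{t},\qquad\phi(q)=\Delta\prod_{t=1}^{T}q_{t}^{-1/2}.
\]
Equality holds exactly when $G_{0}G_{T}=\Delta^{2}$ and, in some orthonormal basis indexed from $0$, the non-zero weights are
\[
B_{0}=\frac{\Delta}{d_{0}},\qquad C_{t}=d_{t}\quad(t\leq T),\qquad A_{it}=\frac{d_{i}d_{t}}{G_{t+1}}\quad(i\leq t+1\leq T),
\]
where $d_{t}=\sqrt{G_{t}-G_{t-1}}$. Conversely, every $q\in(0,1/4)^{T}$ determines such a network $\theta(q)\in\mathcal{U}$, continuously in $q$. It satisfies $CA=C-d_{T}e_{T}^{\top}$, and $A^{t}B$ is supported on the coordinates $0,\dots,t$. So it has zero loss, and
\begin{equation}\label{eq:wrong}
\Delta-f_{\theta(q)}(T+1)=d_{T}\frac{\Delta}{d_{0}}\prod_{t=1}^{T}\frac{d_{t}d_{t-1}}{G_{t}}=\Delta\prod_{t=1}^{T}(1-q_{t})>\left(\frac{3}{4}\right)^{T}\Delta.
\end{equation}

\emph{(2) The minimizers of $\Psi$ are interior.} On $(0,1/4]^{T}$, the function $\Psi$ tends to infinity when any $q_{t}\to0$, so its minimizers form a non-empty compact set. At a minimizer,
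\[
q_{t}\,\partial_{t}\Psi=q_{t}(1-q_{t-1}-q_{t+1})-\phi\leq0,
\]
with equality if $q_{t}<1/4$. Hence $\min\{\phi,1/4\}\leq q_{t}\leq2\phi$ for all $t$.

If $\phi\geq1/8$, then all $q_{t}\geq1/8$ and $\phi\leq\Delta8^{T/2}<1/8$, which is absurd. So $\phi<1/8$ and all $q_{t}<1/4$. Also $\phi\geq\Delta(2\phi)^{-T/2}$, which gives $q_{t}\geq\phi>1/32$. The minimum value $\Psi_{*}$ therefore satisfies $3T/128<\Psi_{*}<(T+1)/4$.

\emph{(3) Passing to $\lambda>0$.} Let $\mathcal{M}\subset\mathcal{U}$ be the compact set of all networks $\theta(q)$ with $\Psi(q)=\Psi_{*}$, in all orthonormal bases. Choose a compact neighborhood of $\mathcal{M}$ inside $\mathcal{U}$, and let $\theta_{\lambda}$ minimize $\cL_{\lambda}$ on it. Then $\cL_{\lambda}(\theta_{\lambda})\leq\lambda\Psi_{*}$. Every limit point of $\theta_{\lambda}$ as $\lambda\to0$ thus has zero loss and squared norm at most $\Psi_{*}$, so it lies in $\mathcal{M}$ by (1).

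For small $\lambda$, the point $\theta_{\lambda}$ is therefore interior to the neighborhood and is a local minimum of $\cL_{\lambda}$. The stated bounds follow from $\cL_{\lambda}(\theta_{\lambda})\leq\lambda\Psi_{*}$, the bounds on $\Psi_{*}$, and \eqref{eq:wrong}.
\end{proof}

\end{document}
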